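\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\GY}{\Gamma^{Y}}
\newcommand{\GZ}{\Gamma^{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Covert and a Non-Covert User at Fixed Error Probabilities: Rate Region and Second-Order Tradeoff}
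\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covert user with binary input and a non-covert user share a discrete memoryless multiple-access channel, observed by a warden who knows the non-covert message. Bounhar, Sarkiss and Wigger found the achievable covert, non-covert and key rates when the error probabilities and the warden's divergence vanish. Under their channel assumptions, and for deterministic encoders, we determine this region for all average error probabilities below one and every convergent divergence budget $\delta_n$ with $n\delta_n/\log^2 n\to\infty$. Errors stretch the region by an explicit factor along the covert and key axes only. We then let the non-covert user operate at its capacity, and determine the $\sqrt n$-term of its message length jointly with the covert message and key lengths. This second result assumes a fixed budget, error probabilities in $(0,1)$, and a unique capacity-achieving input distribution with positive dispersion. It gives the exact cost of covert transmission to the non-covert user and identifies when this cost can be zero.
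\end{abstract}

\section{Introduction}

In covert communication, a transmitter must deliver a message while a warden remains unsure whether anything was sent. On most memoryless channels, $n$ channel uses then carry only of the order of $\sqrt n$ nats \cite{bash}. The constant in this square-root law was found in \cite{wang,bloch}, and \cite{bloch} also found the key length needed to attain it. Multiple-access channels (MACs) with only covert users were treated in \cite{ab_mac}, and covert messages embedded in a non-covert broadcast in \cite{ab_bc}. The closest work to ours is that of Bounhar, Sarkiss and Wigger \cite{bsw}, who characterized the rates of a MAC with one covert and one non-covert user. They later extended the result to more users and larger alphabets \cite{bsw2,bsw3}. These three papers are first-order studies with vanishing error probabilities. At that resolution, the covert transmissions have no effect on the channel seen by a non-covert user.

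Non-vanishing error probabilities have been studied for a single covert user. Second-order expansions appear in \cite{tb,zzl}. Tahmasbi and Bloch \cite[App.~A]{tb} observed that all-zero codewords defeat the strong converse under the average error criterion, and \cite{blb} bounds the resulting covert capacity of Gaussian channels. Without covertness, the second-order term of a single user is governed by the channel dispersion \cite{hayashi09,ppv}. For MACs, the strong converse rests on wringing arguments \cite{dueck,ahlswede}, and second-order results include \cite{kosut,tan,wsr}.

In this paper we strengthen the main theorem of \cite{bsw} in two ways, keeping its model and its channel assumptions. Theorem~\ref{th:region} gives the whole rate region for all error probabilities below one, and for divergence budgets that either tend to a positive constant or vanish more slowly than $(\log^2n)/n$. Theorem~\ref{th:second} concerns a non-covert user at capacity, whose second-order term has the same order $\sqrt n$ as the entire covert message. For a fixed budget, error probabilities in $(0,1)$, and a unique capacity-achieving input with positive dispersion, it determines all three lengths up to $o(\sqrt n)$. In Example~\ref{ex:bsc}, each covert nat costs about five non-covert nats on one channel and nothing on another.

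The main obstacle is in the converses. When errors are allowed, the covert codewords that are actually decoded may depend on the non-covert message. The time-sharing pattern that they define may then depend on that message too, and could carry information. Lemma~\ref{lem:wring} shows that covertness limits this information to $o(n)$. Its proof separates the large and small eigenvalues of a codebook's second-moment matrix, a device used by Tan \cite{tan} for the Gaussian MAC. We combine it with a covering argument. We also use Han's information-spectrum bounds \cite{han}, the sparse random codes of \cite{bloch}, the coded time-sharing of \cite{bsw}, and the all-zero codewords and the warden's linear statistic of \cite{tb}.

\emph{Notation}: Logarithms are natural, $a^+=\max\{a,0\}$, and $N$ is a standard Gaussian variable, independent of everything else, with distribution function $\Phi$. Bold letters are vectors of length $n$, $|\bb|$ is the Hamming weight, and $f(\bx)$ is the vector with entries $f(x_i)$. We use the \emph{normalized} inner product $\ip{\bv}{\bv'}=\frac1n\sum_iv_iv_i'$ and its norm $\|\cdot\|$. The variational inequality is
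\begin{equation}\label{eq:dv}
\D(P\|Q)\ge \E_P[h]-\log\E_Q[e^h].
\end{equation}

\section{Problem Setup}

The model is that of \cite{bsw}. User~1 has input alphabet $\{0,1\}$ and User~2 has a finite input alphabet $\mathcal X_2$. The channel is memoryless with finite output alphabets. On inputs $(b,x)$, the receiver's output $Y$ has law $\GY_{b,x}$ and the warden's output $Z$ has law $\GZ_{b,x}$. We write $\GY_{\bb,\bx}$ and $\GZ_{\bb,\bx}$ for the corresponding product laws.

The messages $W_1,W_2$ and the key $S$ are independent and uniform on sets of sizes $M_1,M_2,K$. Put $U=(W_1,S)$. A code has codewords $\bb_u\in\{0,1\}^n$ and $\bx_m\in\mathcal X_2^n$. User~2 always sends $\bx_{W_2}$. User~1 sends $\zero$ under hypothesis $\mathcal H=0$ and $\bb_U$ under $\mathcal H=1$. The receiver knows $S$ and $\mathcal H$, and its error probabilities are
\[
P_{e0}=\Pr[\widehat W_2\ne W_2\mid\mathcal H=0],\qquad
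P_{e1}=\Pr[(\widehat W_1,\widehat W_2)\ne(W_1,W_2)\mid\mathcal H=1].
\]
The warden knows the code and $W_2$. Its ability to detect User~1 is measured by
\[
\Delta(m)=\D\big(\widehat Q_m\,\big\|\,\GZ_{\zero,\bx_m}\big),\quad\text{where}\quad
\widehat Q_m=\frac1{M_1K}\sum_u\GZ_{\bb_u,\bx_m},
\]
and by the average $\bar\Delta=\E[\Delta(W_2)]$.

Fix $\varepsilon_0,\varepsilon_1\in[0,1)$ and positive budgets $\delta_n\to\delta\in[0,\infty)$ such that $\nu_n=\sqrt{n\delta_n}$ satisfies $\nu_n/\log n\to\infty$. A sequence of codes is \emph{valid} if
\begin{equation}\label{eq:valid}
\limsup_{n\to\infty}P_{ei}\le\varepsilon_i\quad(i=0,1),\qquad \bar\Delta\le(1+o(1))\delta_n .
\end{equation}
Let $C=\max_{P_{X_2}}\I(X_2;Y\mid X_1=0)$.

\begin{definition}
A nonnegative triple $(r_1,r_2,k)$ is \emph{achievable} if some valid sequence has
\[
\frac{\log M_1}{\nu_n}\to r_1,\qquad\frac{\log M_2}{n}\to r_2,\qquad\frac{\log K}{\nu_n}\to k .
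\]
For $\delta_n\equiv\delta>0$, a triple $(L_1,L_2,\kappa)$ is \emph{second-order achievable} if some valid sequence has
\[
\frac{\log M_1}{\sqrt n}\to L_1,\qquad\frac{\log M_2-nC}{\sqrt n}\to L_2,\qquad\frac{\log K}{\sqrt n}\to\kappa .
\]
\end{definition}

\section{Main Results and Examples}

Throughout, we make the assumptions of \cite{bsw}: for every $x\in\mathcal X_2$,
\begin{equation}\label{eq:ass}
\GY_{1,x}\ll\GY_{0,x},\qquad\GY_{1,x}\ne\GY_{0,x},\qquad\GZ_{1,x}\ll\GZ_{0,x},\qquad\GZ_{1,x}\ne\GZ_{0,x}.
\end{equation}
On the support of $\GZ_{0,x}$, let $\ell_x=\GZ_{1,x}/\GZ_{0,x}-1$. The quantities
\[
D_Y(x)=\D(\GY_{1,x}\|\GY_{0,x}),\qquad D_Z(x)=\D(\GZ_{1,x}\|\GZ_{0,x}),\qquad
\chi(x)=\sum_z\GZ_{0,x}(z)\ell_x(z)^2
\]
are positive and finite. The function $\ell_x$ has mean $0$ under $\GZ_{0,x}$ and mean $\chi(x)$ under $\GZ_{1,x}$.

For a bounded random variable $\Theta\ge0$, let
\[
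F(\Theta)=\D(P_{\Theta+N}\|P_N).
\]
Write $F_g(\theta)$ for this number when $\Theta$ equals $\theta$ with probability $g$ and $0$ otherwise. Define $G=G(\varepsilon_1,\delta)>0$ by
\begin{equation}\label{eq:G}
F_{1-\varepsilon_1}\big(G\sqrt{2\delta}\big)=\delta\quad\text{if }\delta>0,\qquad\qquad
G=\frac1{1-\varepsilon_1}\quad\text{if }\delta=0 .
\end{equation}
By Lemma~\ref{lem:F} below, $G$ is well defined and $(1-\varepsilon_1)^{-1/2}\le G\le(1-\varepsilon_1)^{-1}$.

\subsection{Main Results}

\begin{theorem}\label{th:region}
Assume \eqref{eq:ass}. Let $\varepsilon_0,\varepsilon_1\in[0,1)$, $\delta_n\to\delta\in[0,\infty)$ and $n\delta_n/\log^2n\to\infty$. The achievable region is the closure of the set of nonnegative triples for which
\begin{subequations}\label{eq:region}
\begin{align}
r_2&\le\I(X_2;Y\mid X_1=0,T),\label{eq:ra}\\
r_1&\le\E[\rho_TD_Y(X_2)],\\
r_1+k&\ge\E[\rho_TD_Z(X_2)],\label{eq:rc}\\
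\E[\rho_T^2\chi(X_2)]&\le2G^2\label{eq:rd}
\end{align}
\end{subequations}
hold for some finite-valued $T$, some pmf $P_{TX_2}$ and some numbers $\rho_t\ge0$. The region is the same if $\max_m\Delta(m)$ replaces $\bar\Delta$ in \eqref{eq:valid}.
\end{theorem}
\begin{IEEEproof}
Achievability is shown in Section~\ref{sec:scheme} and the converse in Section~\ref{sec:conv1}.
\end{IEEEproof}

\begin{remark}
For $\varepsilon_1=0$ we have $G=1$, and \eqref{eq:region} is the closure of the region in \cite[Thm.~2]{bsw}, with the alphabet of $T$ left unrestricted. That theorem has equality in \eqref{eq:rd} and the key bound $k\ge\E[\rho_T(D_Z(X_2)-D_Y(X_2))]$. To pass from that form to ours, scale $\rho$ down until $\E[\rho_TD_Y(X_2)]=r_1$. To pass back, use up the slack in \eqref{eq:rd} on a new value of $T$ with vanishing probability. Note that we normalize rates by the budget, whereas \cite{bsw} normalizes by $\bar\Delta$. For general $\varepsilon_1$, the region is the image of this one under $(r_1,r_2,k)\mapsto(Gr_1,r_2,Gk)$.
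\end{remark}

For the second theorem, suppose that a unique pmf $P^*$ achieves $C$. Let $Q_b=\sum_xP^*(x)\GY_{b,x}$, and let $\bar D_Y,\bar D_Z,\bar\chi$ be the means of $D_Y,D_Z,\chi$ under $P^*$. Recall \cite[Thm.~4.5.1]{gallager} that
\begin{equation}\label{eq:kkt}
\D(\GY_{0,x}\|Q_0)\le C\quad\text{for all $x$, with equality if }P^*(x)>0 .
\end{equation}
With $X_2\sim P^*$, define
\[
V=\sum_xP^*(x)\operatorname{Var}_{\GY_{0,x}}\!\Big[\log\frac{\GY_{0,x}}{Q_0}\Big],\qquad
\beta=\I(X_2;Y\mid X_1=1)-C,\qquad J=\D(Q_1\|Q_0),
\]
and, when $V>0$,
\begin{equation}\label{eq:psi}
\psi(a)=\Phi\Big(\frac{a\beta-(L_1-aJ)^+-L_2}{\sqrt V}\Big).
\end{equation}

\begin{theorem}\label{th:second}
Assume \eqref{eq:ass}, that $P^*$ is unique, and that $V>0$. Let $\varepsilon_0,\varepsilon_1\in(0,1)$ and $\delta_n\equiv\delta>0$. A triple $(L_1,L_2,\kappa)$ with $L_1>0$ and $\kappa\ge0$ is second-order achievable if and only if
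\begin{equation}\label{eq:s0}
L_2\le\sqrt V\,\Phi^{-1}(\varepsilon_0)
\end{equation}
and there is a random variable $A\ge0$ such that
\begin{subequations}\label{eq:second}
\begin{gather}
A=0\quad\text{or}\quad \frac{L_1}{\bar D_Y}\le A\le\frac{L_1+\kappa}{\bar D_Z}\qquad\text{almost surely},\label{eq:sa}\\
F(\sqrt{\bar\chi}\,A)\le\delta,\label{eq:sb}\\
\E\big[\psi(A)\,1\{A>0\}\big]\ge1-\varepsilon_1.\label{eq:sc}
\end{gather}
\end{subequations}
The same holds if $\max_m\Delta(m)$ replaces $\bar\Delta$ in \eqref{eq:valid}.
\end{theorem}
\begin{IEEEproof}
Achievability is shown in Section~\ref{sec:scheme} and the converse in Section~\ref{sec:conv2}.
\end{IEEEproof}

\begin{remark}
Conditions \eqref{eq:second} are convex in the law of $A$, and $A\sqrt n$ represents the weight of the covert codeword. A weight $a\sqrt n$ changes the information available to User~2 by $a\beta\sqrt n$. The first $aJ\sqrt n$ covert nats cause no further loss, and each additional covert nat displaces one non-covert nat.
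\end{remark}

The proofs use the following properties of $F$. Let
\[
h_\Theta(z)=\log\E\big[e^{\Theta z-\Theta^2/2}\big],\qquad H_\Theta(s)=\E[h_\Theta(s+N)].
\]

\begin{lemma}\label{lem:F}
The functions $h_\Theta$ and $H_\Theta$ are Lipschitz and nondecreasing, $H_\Theta(0)\le0$, and $F(\Theta)=\E[H_\Theta(\Theta)]$. If $\Theta'\ge\Theta$, then $F(\Theta')\ge F(\Theta)$. Moreover, $F_g(\theta)$ is continuous, is strictly increasing in $\theta$ for $g>0$, and lies between $g^2\theta^2/2$ and $g\theta^2/2$.
\end{lemma}
\begin{IEEEproof}
The derivative $h_\Theta'(z)=\E[\Theta\mid\Theta+N=z]$ is bounded, and it is positive unless $\Theta=0$ almost surely. Since $e^{h_\Theta}$ is the density of $P_{\Theta+N}$ with respect to $P_N$, we have $F(\Theta)=\E[H_\Theta(\Theta)]$, and Jensen's inequality gives $H_\Theta(0)\le0$. By \eqref{eq:dv}, $F(\Theta')\ge\E[H_\Theta(\Theta')]$, which gives both monotonicity claims. The lower bound on $F_g$ is \eqref{eq:dv} with $h(z)=g\theta z$. The upper bound is convexity of divergence, and continuity follows by dominated convergence.
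\end{IEEEproof}

\begin{corollary}\label{cor}
Make the assumptions of Theorem~\ref{th:second}.
\begin{enumerate}
\item[(a)] Suppose $\beta+J\le0$. Put $a_0=L_1/\bar D_Y$ and $\lambda=1-(\beta+J)/\bar D_Y$, and let $g$ be the largest number in $[0,1]$ with $F_g(a_0\sqrt{\bar\chi})\le\delta$. Then $(L_1,L_2,\kappa)$ is second-order achievable if and only if \eqref{eq:s0} holds, $L_1+\kappa\ge a_0\bar D_Z$, and
\[
g\,\Phi\Big(-\frac{L_2+\lambda L_1}{\sqrt V}\Big)\ge1-\varepsilon_1 .
\]
\item[(b)] Let $\varepsilon_0=\varepsilon_1=\varepsilon$. The single-user optimum $L_2=\sqrt V\Phi^{-1}(\varepsilon)$ is second-order achievable together with some $L_1>0$ and some $\kappa$ if and only if $\beta\ge0$ and $\beta+J>0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) Here $\psi$ is nonincreasing. By Lemma~\ref{lem:F}, replacing $A$ with $a_01\{A>0\}$ therefore preserves \eqref{eq:second}. Convexity of divergence gives $J\le\bar D_Y$, so $\psi(a_0)=\Phi(-(L_2+\lambda L_1)/\sqrt V)$.

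(b) Condition \eqref{eq:sc} requires $\psi(a)\ge1-\varepsilon$ for some $a>0$, that is, $a\beta\ge(L_1-aJ)^+$. This forces $\beta\ge0$ and $\beta+J>0$. Conversely, take $A$ constant and equal to $L_1/\min\{\bar D_Y,\beta+J\}$, with $L_1$ small and $\kappa$ large.
\end{IEEEproof}

\subsection{Numerical Examples}

\begin{example}\label{ex:bsc}
Let the channel from $X_2$ to $Y$ be binary symmetric, with crossover probability $p_b$ when $X_1=b$. Take any warden channel satisfying \eqref{eq:ass}. Let $\varepsilon_0=\varepsilon_1=\varepsilon$, $0<L_1\le\bar D_Y\sqrt{2\delta/\bar\chi}$ and $L_1+\kappa\ge L_1\bar D_Z/\bar D_Y$. Here $P^*$ is uniform and $J=0$.

For $(p_0,p_1)=(0.1,0.2)$ we get $\beta\approx-0.1753$ and $\bar D_Y\approx0.0444$. By Corollary~\ref{cor}(a), the largest non-covert message has length
\[
\log M_2=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\lambda\log M_1+o(\sqrt n),\qquad\lambda\approx4.95 .
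\]
For $(p_0,p_1)=(0.2,0.1)$ we get $\beta\approx0.1753$, which exceeds $\bar D_Y\approx0.0367$. The choice $A\equiv L_1/\bar D_Y$ then attains the single-user optimum, so the term $\lambda\log M_1$ is absent.
\end{example}

\begin{example}
For the channel of \cite[Example~1]{bsw}, $C\approx0.022$ and $\beta\approx0.005$. By Corollary~\ref{cor}(b), a positive covert throughput is possible there at no second-order cost to User~2.
\end{example}

\section{Coding Scheme Achieving Theorems~\ref{th:region} and~\ref{th:second}}\label{sec:scheme}

The two theorems share most of their proofs. \emph{In all proofs of Theorem~\ref{th:second}, we redefine $\nu_n=\sqrt n$ and put $(r_1,r_2,k)=(L_1,C,\kappa)$.} In both cases $\sigma_n=\nu_n/\sqrt n$ has a finite limit $\sigma$. We also put $\gamma=\sqrt{\nu_n}$.

\textit{Preparations:} Choose $P_{TX_2}$, numbers $\rho_t\ge0$, and a random variable $A$ with values in $[0,a_{\max}]$. Fix a sequence $(t_1,\dots,t_n)$ whose type is within $1/n$ of $P_T$. Define
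\[
\alpha_i(a)=a\rho_{t_i}\frac{\nu_n}{n},\qquad\omega^2=\E[\rho_T^2\chi(X_2)],\qquad
Q_{\bb}=\prod_{i=1}^n\sum_xP_{X_2|T}(x|t_i)\GY_{b_i,x}.
\]
Call $\bx$ \emph{typical} if its joint type with $(t_1,\dots,t_n)$ is within $n^{-1/3}$ of $P_{TX_2}$.

\textit{Codebook generation:} All codewords are drawn independently. For $\bb_u$, first draw a value $a$ from the law of $A$, and then draw independent Bernoulli$(\alpha_i(a))$ entries. For $\bx_m$, draw independent entries from $P_{X_2|T}(\cdot|t_i)$.

\textit{Encoding and Decoding:} The users send their codewords as in Section~II. Under $\mathcal H=1$, the receiver considers the pairs $(\bb,\bx)$ compatible with the key. It looks for a unique pair that passes the three tests
\begin{equation}\label{eq:tests}
\begin{aligned}
\imath_1&=\log\frac{\GY_{\bb,\bx}(Y^n)}{\GY_{\zero,\bx}(Y^n)}>\log M_1+\gamma,\qquad
\imath_2=\log\frac{\GY_{\bb,\bx}(Y^n)}{Q_{\bb}(Y^n)}>\log M_2+\gamma,\\
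\imath_{12}&=\log\frac{\GY_{\bb,\bx}(Y^n)}{Q_{\zero}(Y^n)}>\log(M_1M_2)+\gamma .
\end{aligned}
\end{equation}
A pair of likelihood zero fails. Under $\mathcal H=0$, the receiver uses only the second test, with $\bb=\zero$. Let $\pi_i$ be the probability, averaged over codebooks, that the transmitted pair fails a test under $\mathcal H=i$.

\begin{lemma}\label{lem:scheme}
Let the code sizes have limiting rates $(r_1,r_2,k)$ with $r_1>0$, $M_2\to\infty$ and $r_1+k>a_{\max}\E[\rho_TD_Z(X_2)]$. There are codes with $P_{ei}\le\pi_i+o(1)$ for $i=0,1$ and
\[
\max_m\Delta(m)\le
\begin{cases}
F(\sigma\omega A)+o(1)&\text{if }\sigma>0,\\
(g^2\omega^2/2+o(1))\,\sigma_n^2&\text{if $\sigma=0$ and $A$ is Bernoulli}(g).
\end{cases}
\]
The same holds for $M_2=1$, with $\pi_0=0$, if $\bx_1$ is a fixed typical sequence and only the first test is used.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:scheme}.
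\end{IEEEproof}

\textit{Parameters for Theorem~\ref{th:region}:} If $r_1=0$, User~1 stays silent and the channel coding theorem applies. Let $r_1>0$. The achievable set is closed by a diagonal argument. We may therefore assume that \eqref{eq:ra}--\eqref{eq:rc} are strict, except that for $r_2=0$ we ignore \eqref{eq:ra} and take $M_2=1$.

Let $A$ be Bernoulli$(1-\varepsilon_1)$. Given $A=1$, Chebyshev's inequality shows that $\imath_1/\nu_n\to\E[\rho_TD_Y(X_2)]$, and that $\imath_2/n$ and $\imath_{12}/n$ tend to $\I(X_2;Y\mid X_1=0,T)$, all in probability. Thus $\pi_1\le\varepsilon_1+o(1)$, and likewise $\pi_0\to0$. By \eqref{eq:G}, \eqref{eq:rd} and Lemmas~\ref{lem:F} and~\ref{lem:scheme}, $\max_m\Delta(m)\le(1+o(1))\delta_n$.

\textit{Parameters for Theorem~\ref{th:second}:} Take $T$ constant, $\rho=1$, $P_{X_2}=P^*$, and $A$ as in \eqref{eq:second}. Use the sizes given by $(L_1-\eta,L_2,\kappa+2\eta)$ for a small $\eta>0$. Lemma~\ref{lem:scheme} applies by \eqref{eq:sa}, and gives $\max_m\Delta(m)\le\delta+o(1)$.

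Given $A=a>0$, the variable $\imath_2$ is a sum of bounded i.i.d.\ terms with total mean $nC+a\beta\sqrt n$. By \eqref{eq:kkt}, the variance of each term tends to $V$. The sums $\imath_1$ and $\imath_{12}-\imath_2$ have variance $O(\sqrt n)$. Hence
\[
\frac1{\sqrt n}\big(\imath_1,\ \imath_2-nC,\ \imath_{12}-\imath_2\big)\longrightarrow\big(a\bar D_Y,\ a\beta+\sqrt VN,\ aJ\big)
\]
in law. As $a\bar D_Y>L_1-\eta$, all three tests are passed with probability at least $\psi(a)-o(1)$. Fatou's lemma and \eqref{eq:sc} give $\limsup\pi_1\le\varepsilon_1$. Also $\pi_0\to\Phi(L_2/\sqrt V)\le\varepsilon_0$. A diagonal argument with $\eta\to0$ completes the proof.

\section{Converse Proofs}

\subsection{Auxiliary Lemmas}

Fix a valid sequence with limiting rates $(r_1,r_2,k)$, so that $\bar\Delta=O(\sigma_n^2)$. Probabilities refer to $\mathcal H=1$. Let $\mathcal D$ be the event that both messages are decoded correctly. We call events $\mathcal E_n$ \emph{negligible} if $\Pr[\mathcal D\cap\mathcal E_n]\to0$. The following three lemmas are proved in Appendix~\ref{app:conv}.

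Let $\bar\alpha_i=\Pr[b_{U,i}=1]$. Position $i$ is \emph{heavy} if $\bar\alpha_i>\nu_nn^{-3/4}$, and \emph{light} otherwise. Let $\bp_u$ be the vector $(n/\nu_n)\bb_u$ with its heavy entries set to zero. The entries of $\E[\bp_U]$ are then at most $n^{1/4}$. A pair $(u,m)$ is \emph{$\eta$-admissible} if
\begin{equation}\label{eq:adm}
\frac{|\bb_u|}{\nu_n}\le\ip{\bp_u}{\one}+\eta,\qquad
\ip{\bp_u}{D_Y(\bx_m)}\ge r_1-\eta,\qquad
\ip{\bp_u}{D_Z(\bx_m)}\le r_1+k+\eta .
\end{equation}

\begin{lemma}\label{lem:adm}
We have $\E|\bb_U|=O(\nu_n)$ and $\|\E[\bp_U]\|=O(1)$, and there are $O(\sqrt n)$ heavy positions. For each $\eta>0$, the event that $(U,W_2)$ is not $\eta$-admissible is negligible.
\end{lemma}

For a real vector $\bt$, let $I(\bt,\bx)$ denote $\I(X_2;Y\mid X_1=0,T)$ when $P_{TX_2}$ is the joint type of $(\bt,\bx)$. The next lemma bounds the non-covert rate even though the time-sharing sequence depends on the message.

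\begin{lemma}\label{lem:wring}
Fix $\eta,c_0>0$. For each $n$ and $m$, let $f_m$ be any function of $u$ with values in $[0,c_0]$, and let $\bq_m=\E[f_m(U)\bp_U]$. There are nonnegative vectors $\bt_m$ with $\|\bt_m-\bq_m\|\le3\eta$ such that the event $W_2\notin\mathcal M^\circ$ is negligible, where
\[
\mathcal M^\circ=\{m: I(\bt_m,\bx_m)\ge r_2-\eta\}.
\]
\end{lemma}

Finally, let $\ip{\bv}{\bv'}_m=\frac1n\sum_iv_iv_i'\chi(x_{m,i})$, with norm $\|\cdot\|_m$.

\begin{lemma}\label{lem:warden}
Fix $c_1>0$, a bounded $\Theta\ge0$, and a positive sequence $\tau_n\to0$. Let $\bv\in[0,c_1n^{1/4}]^n$ vanish at the heavy positions and satisfy $\|\bv\|_m=1$. Put $s_u=\sigma_n\ip{\bp_u}{\bv}_m\ge0$. Uniformly in $m$ and $\bv$,
\begin{align}
\Delta(m)&\ge\E[H_\Theta(s_U)]-o(1),\label{eq:w1}\\
\Delta(m)&\ge\tau_n\E[s_U]-(1+o(1))\tau_n^2/2.\label{eq:w2}
\end{align}
\end{lemma}

\subsection{Converse Proof to Theorem~\ref{th:region}}\label{sec:conv1}

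Suppose that $(r_1,r_2,k)$ lies outside the stated region. The region is closed and $\rho$ can be rescaled. So there are $\omega>\sqrt2G$ and $\eta_0>0$ such that all parameters with
\begin{equation}\label{eq:relax}
\I(X_2;Y\mid X_1=0,T)\ge r_2-\eta_0,\quad\E[\rho_TD_Y(X_2)]\ge r_1-\eta_0,\quad\E[\rho_TD_Z(X_2)]\le r_1+k+\eta_0
\end{equation}
have $\E[\rho_T^2\chi(X_2)]\ge(\omega+\eta_0)^2$. Let $\eta>0$ be small compared with $\eta_0$.

\emph{Step 1: a profile for each message.} Let $\mathcal G_m$ be the set of $u$ for which $(u,m)$ is $\eta$-admissible, and let $g_m=\Pr[U\in\mathcal G_m]$. If $g_m<\eta$, put $f_m=0$. Otherwise consider the nonempty compact convex set
\[
\mathcal F_m=\{f:\ 0\le f\le1/\eta,\ \ f=0\text{ outside }\mathcal G_m,\ \ \E[f(U)]=1\},
\]
and let $f_m\in\mathcal F_m$ minimize $\|\E[f(U)\bp_U]\|_m$. Apply Lemma~\ref{lem:wring} to these functions. Call $m$ \emph{good} if $m\in\mathcal M^\circ$ and $g_m\ge\eta$.

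For good $m$, the vector $\bq_m$ is an average of vectors $\bp_u$ with $u\in\mathcal G_m$. It therefore satisfies the last two inequalities in \eqref{eq:adm}, and $\bt_m$ satisfies them up to $O(\eta)$. So the joint type of $(\bt_m,\bx_m)$, with $\rho_T=T$, satisfies \eqref{eq:relax}. It follows that $\|\bt_m\|_m\ge\omega+\eta_0$, and hence $\|\bq_m\|_m\ge\omega$.

\emph{Step 2: a test for the warden.} Let $m$ be good. Minimality of $f_m$ over a convex set gives
\[
\E\big[f(U)\ip{\bp_U}{\bq_m}_m\big]\ge\|\bq_m\|_m^2\qquad\text{for all }f\in\mathcal F_m .
\]
The set of $u\in\mathcal G_m$ with $\ip{\bp_u}{\bq_m}_m<\|\bq_m\|_m^2$ thus has probability below $\eta$. Otherwise its normalized indicator would belong to $\mathcal F_m$ and violate this inequality. Lemma~\ref{lem:warden} applies to $\bv=\bq_m/\|\bq_m\|_m$ with $c_1=1/(\eta\omega)$, and we have shown that
\begin{equation}\label{eq:shift}
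\Pr[s_U\ge\sigma_n\omega]\ge g_m-\eta .
\end{equation}
Put $g_m'=g_m-\eta$ for good $m$, and $g_m'=0$ otherwise. Write $g=1-\varepsilon_1$. By Lemmas~\ref{lem:adm} and~\ref{lem:wring},
\begin{equation}\label{eq:mass}
\E[g'_{W_2}]\ge\E\big[g_{W_2}1\{W_2\in\mathcal M^\circ\}\big]-\eta\ge\Pr[\mathcal D]-\eta-o(1)\ge g-\eta-o(1).
\end{equation}

\emph{Step 3: the case $\delta>0$.} Let $\theta=\omega\sqrt\delta$. Let $\Theta$ equal $\theta$ with probability $g$ and $0$ otherwise, and write $H=H_\Theta$. By \eqref{eq:w1}, \eqref{eq:shift} and Lemma~\ref{lem:F}, every good $m$ satisfies
\[
\Delta(m)\ge H(0)+g_m'\big(H(\theta)-H(0)\big)-o(1).
\]
The other messages satisfy this too, because $H(0)\le0$. Average over $m$, use \eqref{eq:mass}, and let $n\to\infty$ and then $\eta\to0$. We obtain $\delta\ge(1-g)H(0)+gH(\theta)=F_g(\theta)$. This contradicts \eqref{eq:G}, since $\theta>G\sqrt{2\delta}$.

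\emph{Step 4: the case $\delta=0$.} Take $\tau_n=g\omega\sigma_n$ in \eqref{eq:w2}. With \eqref{eq:shift}, this gives $\Delta(m)\ge\sigma_n^2\omega^2(gg_m'-g^2/2-o(1))$ for good $m$. For the other messages the bound is trivial. Average as before and recall that $\sigma_n^2=\delta_n$. We obtain $1\ge g^2\omega^2/2$, which contradicts $\omega>\sqrt2/g$. \hfill$\blacksquare$

\subsection{Converse Proof to Theorem~\ref{th:second}}\label{sec:conv2}

Under $\mathcal H=0$, User~2 faces a point-to-point channel and the key is independent of $(W_2,Y^n)$. If $P^*$ is unique and $V>0$, the largest code with average error $\varepsilon\in(0,1)$ has $\log M=nC+\sqrt{nV}\Phi^{-1}(\varepsilon)+o(\sqrt n)$ \cite{hayashi09,ppv}. This proves \eqref{eq:s0}.

\emph{Step 1: User~2's symbols have type $P^*$ on the covert pulses.} For $x\in\mathcal X_2$, let $\be_{m,x}$ have entries $1\{x_{m,i}=x\}-P^*(x)$. We claim that, for each $\zeta>0$, the events
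\begin{equation}\label{eq:types}
|\ip{\one}{\be_{W_2,x}}|>\zeta\qquad\text{and}\qquad|\ip{\bp_U}{\be_{W_2,x}}|>\zeta
\end{equation}
are both negligible.

Let $\varphi(\eta)^2$ be the supremum of $\E[(P_{X_2|T}(x|T)-P^*(x))^2]$ over all $P_{TX_2}$ with $\I(X_2;Y\mid X_1=0,T)\ge C-\eta$. By compactness and uniqueness of $P^*$, the mutual information is bounded away from $C$ outside any neighborhood of $P^*$. Markov's inequality then shows that $\varphi(\eta)\to0$ as $\eta\to0$.

Fix a sign, and apply Lemma~\ref{lem:wring} with $f_m(u)=1\{\pm\ip{\bp_u}{\be_{m,x}}>\zeta\}$. For $m\in\mathcal M^\circ$, the Cauchy--Schwarz inequality gives $|\ip{\one}{\be_{m,x}}|\le\varphi(\eta)$ and
\[
\zeta\,\E[f_m(U)]\le|\ip{\bq_m}{\be_{m,x}}|\le3\eta+|\ip{\bt_m}{\be_{m,x}}|\le3\eta+\|\bt_m\|\varphi(\eta).
\]
Here $\|\bt_m\|\le\|\E[\bp_U]\|+3\eta=O(1)$. Letting $n\to\infty$ and then $\eta\to0$ proves the claim.

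\emph{Step 2: the variable $A$.} Call a pair $(u,m)$ \emph{regular} if it is $\eta_n$-admissible and, for all $x$, both inner products in \eqref{eq:types} are at most $\eta_n$ in absolute value. If $\eta_n\to0$ slowly enough, the event that $(U,W_2)$ is not regular is negligible.

Put $a_u=\ip{\bp_u}{\one}$. Uniformly over regular pairs,
\begin{equation}\label{eq:count}
\big|\{i:b_{u,i}=1,\ x_{m,i}=x\}\big|=\big(a_uP^*(x)+o(1)\big)\sqrt n ,
\end{equation}
whether or not the heavy positions are counted. Hence \eqref{eq:adm} gives $a_u\bar D_Y\ge L_1-o(1)$ and $a_u\bar D_Z\le L_1+\kappa+o(1)$. Let $A_n=a_U$ if $(U,W_2)$ is regular, and $A_n=0$ otherwise. These variables are uniformly bounded. Along a subsequence they converge in law to some $A$, which satisfies \eqref{eq:sa}.

\emph{Step 3: covertness.} For each $m$, apply Lemma~\ref{lem:warden} with $\Theta=\sqrt{\bar\chi}A$ and with $\bv$ proportional to the indicator of the light positions. If $(u,m)$ is regular, this indicator has squared $\|\cdot\|_m$-norm $\bar\chi+o(1)$, and \eqref{eq:count} gives $s_u=\sqrt{\bar\chi}\,a_u+o(1)$. For all other pairs, $s_u\ge0$. Therefore
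\[
\bar\Delta\ge\E\big[H_\Theta(\sqrt{\bar\chi}A_n)\big]-o(1).
\]
The right-hand side tends to $F(\sqrt{\bar\chi}A)$ along the subsequence, which proves \eqref{eq:sb}.

\emph{Step 4: reliability.} Fix $\xi\in(0,1/2)$. Put $Q_0'=Q_0$ and $Q_1'=(1-\xi)Q_1+\xi Q_0$. Given a regular pair with codewords $(\bb,\bx)$, consider
\[
\jmath_2=\sum_i\log\frac{\GY_{b_i,x_i}(Y_i)}{Q'_{b_i}(Y_i)},\qquad
\jmath_{12}=\sum_i\log\frac{\GY_{b_i,x_i}(Y_i)}{Q_0(Y_i)} .
\]
By \eqref{eq:ass} and \eqref{eq:kkt}, each is a sum of independent bounded terms. Each has variance $n(V+o(1))$, because the type of $\bx$ tends to $P^*$ and $|\bb|=O(\sqrt n)$. Use \eqref{eq:kkt} where $b_i=0$ and \eqref{eq:count} where $b_i=1$. This gives
\begin{align*}
\E[\jmath_2]&\le nC+\big(a_u\beta-a_u\log(1-\xi)+o(1)\big)\sqrt n,\\
\E[\jmath_{12}]&\le nC+\big(a_u(\beta+J)+o(1)\big)\sqrt n .
\end{align*}
By \eqref{eq:han} in Appendix~\ref{app:conv}, correct decoding requires both $\jmath_2>\log M_2-\gamma$ and $\jmath_{12}>\log(M_1M_2)-\gamma$, up to negligible events. By the Berry--Esseen theorem, the smaller of the two conditional probabilities is at most $\psi(a_u)+O(\xi)+o(1)$. Thus
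\[
\Pr[\mathcal D]\le\E\big[\psi(A_n)1\{A_n>0\}\big]+O(\xi)+o(1).
\]
Since $L_1>0$, the positive values of $A_n$ stay away from zero. The expectation therefore converges to $\E[\psi(A)1\{A>0\}]$ along the subsequence. Letting $\xi\to0$ proves \eqref{eq:sc}. \hfill$\blacksquare$

\section{Summary and Discussion}

For the two-user model of \cite{bsw}, we found the rate region at all average error probabilities below one, for convergent budgets with $n\delta_n/\log^2n\to\infty$. For a fixed budget, and a unique capacity-achieving input with positive dispersion, we also found the exact tradeoff on the $\sqrt n$-scale when User~2 operates at capacity. The numbers $\beta$ and $J$ decide whether User~2 must pay for the covert transmission. Neither appears in the first-order region.

Theorem~\ref{th:second} does not cover zero dispersion or several capacity-achieving inputs; in the latter case time-sharing may matter again. We have also not treated stochastic encoders or more than two users.

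\appendices

\section{Analysis of the Coding Scheme: Proof of Lemma~\ref{lem:scheme}}\label{app:scheme}

Let $\bB$ be a random codeword of User~1. Put $\widetilde\Gamma^Y_{\bx}=\E[\GY_{\bB,\bx}]$ and $\widetilde\Gamma^Z_{\bx}=\E[\GZ_{\bB,\bx}]$.

\subsection{Error Probability Analysis}

By convexity and \eqref{eq:ass}, uniformly in $\bx$,
\begin{equation}\label{eq:chi}
\sum_{y^n}\frac{\widetilde\Gamma^Y_{\bx}(y^n)^2}{\GY_{\zero,\bx}(y^n)}\le\E\Big[\prod_i\big(1+O(\alpha_i(A)^2)\big)\Big]=O(1).
\end{equation}
We bound the probability that a given wrong pair passes \eqref{eq:tests}. In each case we apply Markov's inequality to the wrong codewords, which are independent of the transmitted pair and of $Y^n$.
\begin{itemize}
\item If only $\bb$ is wrong, the first test and \eqref{eq:chi} give $O(e^{-\gamma}/M_1)$.
\item If only $\bx$ is wrong, the second test gives $e^{-\gamma}/M_2$, since $Q_{\bb}$ is the mean of $\GY_{\bb,\bx}$ over $\bx$. This also covers $\mathcal H=0$.
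\item If both are wrong, the third test gives $e^{-\gamma}(M_1M_2)^{-1}\sum_{y^n}P_{Y^n}(y^n)^2/Q_{\zero}(y^n)$. The sum is $O(1)$ by \eqref{eq:chi} and joint convexity.
\end{itemize}
So the probability that some wrong pair passes has mean $O(e^{-\gamma})$ over codebooks.

For a given codebook, the probability that the true pair fails is an average over $(u,m)$ of a $[0,1]$-valued function of $(\bb_u,\bx_m)$. Terms that share neither index are independent. This average therefore has mean $\pi_i$ and variance at most $1/(M_1K)+1/M_2$. If $M_2=1$ and $\bx_1$ is fixed, the variance is at most $1/(M_1K)$. Hence both bounds $P_{ei}\le\pi_i+o(1)$ hold with probability tending to one.

\subsection{Channel Resolvability Analysis}

Condition on a typical $\bx_m=\bx$. As in \cite[Lemma~3]{tb}, Jensen's inequality over the codewords that were not sent gives
\begin{equation}\label{eq:soft}
\E\big[\D(\widehat Q_m\|\widetilde\Gamma^Z_{\bx})\big]\le\E\Big[\log\Big(1+\frac{\GZ_{\bB,\bx}(Z^n)}{M_1K\,\widetilde\Gamma^Z_{\bx}(Z^n)}\Big)\Big],\qquad Z^n\sim\GZ_{\bB,\bx}.
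\end{equation}
On the support of $\GZ_{\zero,\bx}$ we have $\widetilde\Gamma^Z_{\bx}/\GZ_{\zero,\bx}=R$, where
\[
R=\int R_a\,dP_A(a),\qquad R_a=\prod_i\big(1+\alpha_i(a)\ell_{x_i}(Z_i)\big).
\]
For large $n$ every factor lies in $[1/2,2]$. So $|\log R|\le n$, and the logarithm in \eqref{eq:soft} is always $O(n)$.

Let $4\zeta=r_1+k-a_{\max}\E[\rho_TD_Z(X_2)]>0$. Given $A$, the variable $\log(\GZ_{\bB,\bx}/\GZ_{\zero,\bx})(Z^n)$ is a sum of independent bounded terms. Its variance is $O(\nu_n)$, and its mean is at most $\log(M_1K)-3\zeta\nu_n$ for large $n$. By Bernstein's inequality, it exceeds $\log(M_1K)-2\zeta\nu_n$ with probability $e^{-\Omega(\nu_n)}$. Also, $R\le e^{-\zeta\nu_n}$ has probability at most $e^{-\zeta\nu_n}$ under $\widetilde\Gamma^Z_{\bx}$. Outside these two events, the fraction in \eqref{eq:soft} is at most $e^{-\zeta\nu_n}$. Since $\nu_n/\log n\to\infty$, \eqref{eq:soft} is at most $e^{-2c\nu_n}$ for some $c>0$ and all large $n$.

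Call $m$ \emph{covered} if $\bx_m$ is typical and $\D(\widehat Q_m\|\widetilde\Gamma^Z_{\bx_m})\le e^{-c\nu_n}$. By Markov's inequality, the expected fraction of uncovered messages vanishes. For covered $m$, Pinsker's inequality gives
\begin{equation}\label{eq:covered}
\Delta(m)=\D(\widehat Q_m\|\widetilde\Gamma^Z_{\bx_m})+\E_{\widehat Q_m}[\log R]\le\E_0[R\log R]+e^{-c\nu_n}+n\sqrt{2e^{-c\nu_n}},
\end{equation}
where $\E_0$ refers to $\GZ_{\zero,\bx_m}$. The last two terms are $o(\sigma_n^2)$. We evaluate the first along an arbitrary sequence of typical $\bx$, so the estimates below are uniform.

\emph{Case $\sigma>0$.} Uniformly in $a\in[0,a_{\max}]$,
\[
\log R_a=\frac{a\sigma_n}{\sqrt n}\sum_i\rho_{t_i}\ell_{x_i}(Z_i)-\frac{a^2\sigma_n^2}{2n}\sum_i\rho_{t_i}^2\ell_{x_i}(Z_i)^2+O(n^{-1/2}).
\]
By the central limit theorem and the law of large numbers, $R$ converges in law to $e^{h_\Theta(N)}$ with $\Theta=\sigma\omega A$. As in \eqref{eq:chi}, $\E_0[R^2]=O(1)$. So $R\log R$ is uniformly integrable, and $\E_0[R\log R]\to F(\Theta)$.

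\emph{Case $\sigma=0$.} Here $R=1+g(R_1-1)$. For $j\le4$,
\[
\E_0[R_1^j]=\prod_i\Big(1+\binom j2\alpha_i(1)^2\chi(x_i)+O(\alpha_i(1)^3)\Big)=1+\binom j2\omega^2\sigma_n^2+o(\sigma_n^2).
\]
Thus $R_1-1$, which has mean zero, has second moment $(\omega^2+o(1))\sigma_n^2$ and third and fourth moments $o(\sigma_n^2)$. The inequality $(1+y)\log(1+y)\le y+y^2/2-y^3/6+y^4/3$, valid for $y>-1$, gives $\E_0[R\log R]\le(g^2\omega^2/2+o(1))\sigma_n^2$.

\subsection{Summary of the Analysis}

Choose a codebook that satisfies both error bounds and has a vanishing fraction of uncovered messages. Replace the codeword of each uncovered message by that of one fixed covered message, and keep the decoders unchanged. The error probabilities grow by $o(1)$, and \eqref{eq:covered} now holds for every $m$. This proves Lemma~\ref{lem:scheme}.

\section{Details of the Converse Proofs}\label{app:conv}

We use three bounds in the style of \cite{han}. For any output laws $Q$ and $Q(\cdot|\bb)$, write $\Gamma=\GY_{\bb_U,\bx_{W_2}}(Y^n)$. Then
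\begin{subequations}\label{eq:han}
\begin{align}
\Pr\big[\mathcal D,\ \Gamma\le e^{-\gamma}M_1\,\GY_{\zero,\bx_{W_2}}(Y^n)\big]&\le e^{-\gamma},\label{eq:h1}\\
\Pr\big[\mathcal D,\ \Gamma\le e^{-\gamma}M_2\,Q(Y^n|\bb_U)\big]&\le e^{-\gamma},\\
\Pr\big[\mathcal D,\ \Gamma\le e^{-\gamma}M_1M_2\,Q(Y^n)\big]&\le e^{-\gamma}.\label{eq:h3}
\end{align}
\end{subequations}
To prove them, write each probability as a sum over decoding sets and replace $\Gamma$ by its upper bound. For a fixed key these sets are disjoint. Summing over $w_1$, over $w_2$, or over both, respectively, gives the result.

\subsection{Proof of Lemma~\ref{lem:adm}}

The law $\GZ_{\zero,\bx_m}$ is a product, so $\Delta(m)$ is at least the sum of the divergences of the marginals. By Pinsker's inequality and \eqref{eq:ass}, this sum is at least $c\sum_i\bar\alpha_i^2$ for a constant $c>0$. Hence $\sum_i\bar\alpha_i^2=O(\nu_n^2/n)$. This gives the bounds on $\|\E[\bp_U]\|$ and on the number of heavy positions, and Cauchy--Schwarz gives $\E|\bb_U|=O(\nu_n)$. The expected number of ones at heavy positions is at most
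\[
\frac{n^{3/4}}{\nu_n}\sum_i\bar\alpha_i^2=O(\nu_nn^{-1/4}).
\]
So the first condition in \eqref{eq:adm} holds with probability tending to one.

Given $(U,W_2)$, the log-likelihood ratios of $\bb_U$ against $\zero$, at the receiver and at the warden, have variance $O(|\bb_U|)$. By Chebyshev's inequality and the preceding bounds, they equal
\[
\nu_n\ip{\bp_U}{D_Y(\bx_{W_2})}+o(\nu_n)\qquad\text{and}\qquad\nu_n\ip{\bp_U}{D_Z(\bx_{W_2})}+o(\nu_n)
\]
in probability. By \eqref{eq:h1}, failure of the second condition is negligible.

For the third condition, note that $\GZ_{\bb_u,\bx_m}\le M_1K\,\widehat Q_m$. The warden's log-likelihood ratio is therefore at most $\log(M_1K)+\Lambda$, where $\Lambda=\log(\widehat Q_{W_2}/\GZ_{\zero,\bx_{W_2}})(Z^n)$. We have $\E[\Lambda]=\bar\Delta$ and $\E[(-\Lambda)^+]\le\E[e^{-\Lambda}]\le1$. Thus $\E[\Lambda^+]=O(1)$, and $\Lambda^+=o(\nu_n)$ in probability. The third condition thus holds with probability tending to one.

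\subsection{Proof of Lemma~\ref{lem:wring}}

\emph{The profiles lie near a small subspace.} The positive semidefinite operator $\bv\mapsto\E[\ip{\bp_U}{\bv}\bp_U]$ has trace
\[
\E\|\bp_U\|^2\le\frac n{\nu_n^2}\E|\bb_U|=O(n/\nu_n).
\]
Its eigenvectors with eigenvalue above $(\eta/c_0)^2$ therefore span a subspace $\mathcal V$ of dimension $d=o(n)$. For every unit vector $\bv\perp\mathcal V$,
\[
|\ip{\bq_m}{\bv}|\le c_0\big(\E[\ip{\bp_U}{\bv}^2]\big)^{1/2}\le\eta .
\]
So every $\bq_m$ is within $\eta$ of $\mathcal V$. Moreover, $0\le\bq_m\le c_0\E[\bp_U]$ entrywise, so $\|\bq_m\|\le c$ for a constant $c$.

\emph{There are few classes of messages.} The ball of radius $c$ in $\mathcal V$ contains an $\eta$-net of at most $(1+2c/\eta)^d=e^{o(n)}$ points. In each net point, replace negative entries by zero and round the others down to multiples of $\eta$. The first operation does not increase the distance to a nonnegative vector, and the second moves the point by at most $\eta$. Every $\bq_m$ is thus within $3\eta$ of one of the resulting points, which we take as $\bt_m$.

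The entries of $\bt_m$ are at most $c\sqrt n$, so they lie in a fixed set of $O(\sqrt n)$ values. Group the messages by $\bt_m$ and by the joint type of $(\bt_m,\bx_m)$. The number of classes is at most $e^{o(n)}(n+1)^{O(\sqrt n)}=e^{o(n)}$.

\emph{Each class obeys a strong converse.} Consider a class with vector $\bt$ and joint type $P_{TX_2}$. Let $Q^{(t)}=\sum_xP_{X_2|T}(x|t)\GY_{0,x}$, and assign to the class the product law $\prod_iQ^{(t_i)}$. Let $Q$ be the uniform mixture of these laws over all classes. If $(\bb,\bx)$ is sent and $\bx$ belongs to this class, then
\[
\log\frac{\GY_{\bb,\bx}(Y^n)}{Q(Y^n)}\le o(n)+\sum_i\log\frac{\GY_{b_i,x_i}(Y_i)}{Q^{(t_i)}(Y_i)} .
\]
Since $P_{X_2|T}(x_i|t_i)\ge1/n$, we have $Q^{(t_i)}\ge\GY_{0,x_i}/n$. By \eqref{eq:ass}, each summand is then $O(\log n)$ in absolute value. The sum has mean $nI(\bt,\bx)+O(|\bb|\log n)$ and variance $O(n\log^2n)$.

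Now $\E|\bb_U|\log n=o(n)$. With probability tending to one, the left-hand side is therefore at most $n(I(\bt_{W_2},\bx_{W_2})+\eta/2)$. If $W_2\notin\mathcal M^\circ$, this is below $\log(M_1M_2)-\gamma$ for large $n$. By \eqref{eq:h3}, the event $W_2\notin\mathcal M^\circ$ is negligible.

\subsection{Proof of Lemma~\ref{lem:warden}}

Write $\bx=\bx_m$ and consider the statistic
\[
\Upsilon(z^n)=\frac1{\sqrt n}\sum_iv_i\ell_{x_i}(z_i).
\]
Under $\GZ_{\bb_u,\bx}$ its mean is $s_u$. Under $\GZ_{\zero,\bx}$ it is a sum of independent centered terms of size $O(n^{-1/4})$ with total variance one. Hence, for $\tau$ in any bounded subset of $[0,\infty)$,
\begin{equation}\label{eq:mgf}
\log\E_0[e^{\tau\Upsilon}]=\tau^2/2+O(\tau^3n^{-1/4}).
\end{equation}
Taking $h=\tau_n\Upsilon$ in \eqref{eq:dv} proves \eqref{eq:w2}.

For \eqref{eq:w1}, take $h=h_\Theta(\Upsilon)$ in \eqref{eq:dv}. By \eqref{eq:mgf}, $\E_0[e^{h}]=1+o(1)$. To evaluate the mean of $h$ under $\widehat Q_m$, draw $Z_0^n\sim\GZ_{\zero,\bx}$ independently of $U$. Obtain $Z^n$ from it by redrawing from $\GZ_{1,x_i}$ each coordinate with $b_{U,i}=1$. Then $Z^n\sim\widehat Q_m$.

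Given $U$, the difference $\Upsilon(Z^n)-\Upsilon(Z_0^n)-s_U$ is a sum of independent centered terms. Since $\bv$ vanishes at the heavy positions, its second moment is at most
\[
O(1/n)\sum_i\bar\alpha_iv_i^2=O(\nu_nn^{-3/4})=o(1).
\]
By the Berry--Esseen theorem, $\Upsilon(Z_0^n)$ converges in law to $N$, uniformly in $m$ and $\bv$. Its second moment is one, so it also converges in the Wasserstein-1 distance. It is independent of $U$, and $h_\Theta$ is Lipschitz. Therefore
\[
\E\big[h_\Theta(\Upsilon(Z^n))\big]=\E\big[h_\Theta(s_U+N)\big]+o(1)=\E[H_\Theta(s_U)]+o(1),
\]
which proves \eqref{eq:w1}.

\end{document}
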